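# MATCHING GAMES: STABLE SETS AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In the cardinality matching game on a graph, the players are the vertices, and a coalition is worth the largest number of disjoint edges it contains. The core, the least core and the nucleolus of these games can be handled in polynomial time. We show that their von Neumann–Morgenstern stable sets are beyond the reach of any algorithm. There is a single non-bipartite graph with a perfect matching for which it is undecidable, in fact $\Sigma^1_1$-complete, whether a given rational imputation belongs to some stable set. The proof describes stable sets by monotone functions on the edges, and shows that one prescribed imputation can force these functions to solve a system of functional inequalities. We leave open whether every matching game has a stable set.

*Key words and phrases.* cooperative games, matching, von Neumann–Morgenstern stable set, undecidability.

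## 1. Introduction

A *cooperative game* consists of a finite set $N$ of *players* and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. The number $v(S)$ is what the *coalition* $S$ can earn without outside help. We write $x(S):=\sum_{i\in S}x_i$. The ways of dividing $v(N)$ that every single player can accept are the *imputations*,

$$I:=\{x\in\mathbb R^N\mid x(N)=v(N),\ x_i\ge v(\{i\})\text{ for all }i\in N\}.$$

A *solution concept* selects some of them. The oldest one is due to von Neumann and Morgenstern [1944]. An imputation $y$ *dominates* $x$ if there is a non-empty coalition $S$ with

$$y(S)\le v(S)\qquad\text{and}\qquad y_i>x_i\quad(i\in S).$$

A set $K\subseteq I$ is *stable* if no member of $K$ dominates another (*internal stability*) and every imputation outside $K$ is dominated by a member of $K$ (*external stability*). Equivalently, $K$ consists of exactly those imputations that no member of $K$ dominates.

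A game may have many stable sets, and the theory does not choose among them. It admits an imputation as an outcome if some stable set contains it. The basic computational question is therefore the *membership problem*:

*Given a game and a rational imputation $x$, does $x$ belong to some stable set?*

For the core, the kernel and the bargaining set, the corresponding question is about finitely many linear inequalities. Here it quantifies over subsets of a simplex, and this gives only a weak upper bound. Recall that a decision problem is in $\Sigma^1_1$ if it can be written as "there is a set of integers such that ...", followed by an arithmetical condition. A $\Sigma^1_1$-complete problem is undecidable, and neither it nor its complement is recursively enumerable (*cf.* Rogers [1967]).

**Theorem 1.1.** *For games with rational values, the membership problem is in $\Sigma^1_1$.*

**Proof:** The imputations dominated by a given set form an open subset of $I$, so stable sets are closed. Every closed subset of $I$ has the form $K_c=I\setminus\bigcup c$ for a set $c$ of rational open boxes. By compactness, the statement that $K_c$ meets a given rational polytope is arithmetical in $c$.

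The set dominated by $K_c$ is the union of those rational orthants $\{x\mid x_i<a_i\ (i\in S)\}$ for which $K_c$ meets $\{y\in I\mid y(S)\le v(S),\ y_i\ge a_i\ (i\in S)\}$. Internal stability says that $K_c$ misses each of these orthants. External stability says that finitely many of them, together with finitely many boxes from $c$, cover $I$. Both conditions are arithmetical in $c$, and so is $x\in K_c$. ◇

Stable sets of general games are known to be irregular. Shapley [1959a] built stable sets with an arbitrary closed component, and Lucas [1969] gave a game with no stable set. Deng and Papadimitriou [1994] pointed out that the concept may not even be decidable. These constructions use coalitions with specially chosen values. In markets where only pairs create value, the known results are positive. For *assignment games*, Solymosi and Raghavan [2001] characterize when the core is stable, and Núñez and Rafels [2013] prove that a stable set always exists. Shapley [1959b] and Bednay [2014] describe stable sets of special assignment games by monotone curves. Faenza, Stein and Wan [2022] study the complexity of stable sets in roommate markets without money, where there are only finitely many outcomes.

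This paper is about *matching games* (*cf.* section 2), which extend assignment games to arbitrary graphs. They are a standard example of tractability. Deng, Ibaraki and Nagamochi [1999] treat the core. Kern and Paulusma [2000] give a polynomial description of the least core and compute the nucleolus for unit weights, and Könemann, Pashkovich and Toth [2020] do so for arbitrary weights. See Benedek *et al.* [2023] for a survey. We know of no earlier hardness result for stable sets of these games.

We prove that the bound of Theorem 1.1 is attained by one fixed matching game with unit weights and non-empty core (Theorem 4.1). The input is only the imputation. As a consequence, the union of the stable sets of this game is not semialgebraic, and some rational imputations lie in stable sets but in no semialgebraic one (Corollary 4.1). Our graph is not bipartite, and it does have stable sets. We make no claim about the membership problem for assignment games, or about the existence of stable sets in all matching games.

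## 2. Matching Games

The *cardinality matching game* on a graph $G=(V,E)$ has player set $V$, and $v(S)$ is the size of a maximum matching in the subgraph induced by $S$.

Only edges matter for domination. Suppose $y$ dominates $x$ by means of $S$. Then $v(S)\ge y(S)>0$. Since $y\ge0$, some edge $ij$ of a maximum matching in $S$ has $y_i+y_j\le1$, and $y$ dominates $x$ by means of $\{i,j\}$.

From now on $G$ has a perfect matching and $|V|\ge4$. We replace $x$ by $z=2x-\mathbf 1$. The imputations become

$$Z:=\{z\in\mathbb R^V\mid z\ge-1,\ z(V)=0\},$$

and $y$ dominates $z$ if and only if some edge $ij$ satisfies

$$y_i>z_i,\qquad y_j>z_j,\qquad y_i+y_j\le0 .$$

We write $z=z^+-z^-$ for the decomposition into positive and negative parts. A vertex $i$ is a *loser* if $z_i<0$ and a *gainer* if $z_i>0$. The imputation $0$ is undominated, so it lies in every stable set. It dominates every imputation with two adjacent losers. We therefore call $u\in[0,1]^V$ a *loss vector* if its support is an independent set, and we call the vertices of this support the losers of $u$.

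A *payment rule* $\varphi$ assigns to each ordered pair $(i,j)$ of adjacent vertices a non-decreasing function $\varphi_{ij}$ on $[0,1]$ with $0\le\varphi_{ij}(t)\le t$. Think of $\varphi_{ij}(t)$ as the gain that $j$ must receive whenever $i$ loses $t$. For non-adjacent vertices we set $\varphi_{ij}=0$. For a loss vector $u$ define

$$p_j(u):=\max_i\varphi_{ij}(u_i),\qquad F(u):=\sum_{j\in V}p_j(u)-u(V),$$

and let

$$K(\varphi):=\{p(u)-u\mid u\text{ is a loss vector with }F(u)=0\}\subseteq Z .$$

Note that $p(u)$ vanishes on the losers of $u$. Hence $p(u)$ and $u$ are the positive and negative parts of $p(u)-u$.

**Lemma 2.1.** *Let $K$ be a stable set. For adjacent $i,j$ put*

$$\varphi_{ij}(t):=\sup\big(\{0\}\cup\{y_j\mid y\in K,\ y_i>-t,\ y_i+y_j\le0\}\big).$$

*Then $\varphi$ is a payment rule, $F\ge0$, and $K=K(\varphi)$.*

**Proof:** Clearly $\varphi$ is a payment rule. Let $z\in Z$ have no adjacent losers. We claim that $z\in K$ if and only if $z^+\ge p(z^-)$.

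If $y\in K$ dominates $z$ by means of $ij$, then $z_i+z_j<0$, say $z_i<0\le z_j$. It follows that $z_j<y_j\le\varphi_{ij}(-z_i)$. Conversely, if $z_j^+<\varphi_{ij}(z_i^-)$, then $z_i<0$, and the definition of $\varphi_{ij}$ provides a member of $K$ that dominates $z$. This proves the claim.

In particular, if $u$ is a loss vector, then every $z\in Z$ with $z\ge p(u)-u$ lies in $K$. Suppose $F(u)<0$ and let $w:=p(u)-u$. Some edge $ij$ of a perfect matching has $w_i+w_j<0$. Choose a third vertex $k$, and obtain $z$ from $w$ by adding $|F(u)|$ at $k$. Obtain $y$ from $z$ by moving a small amount from $k$ to each of $i$ and $j$. Then $y,z\in K$ and $y$ dominates $z$, a contradiction.

So $F\ge0$. Since $z(V)=0$, the inequality $z^+\ge p(z^-)$ can now only hold with equality. Hence $K=K(\varphi)$. ◇

**Lemma 2.2.** *Let $\varphi$ be a continuous payment rule with $F\ge0$. Suppose that*

(a) *if $z\in K(\varphi)$, $ij\in E$ and $0<z_j\le-z_i$, then $z_j=\varphi_{ij}(-z_i)$;*

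(b) *for every $i\in V$ and $t\in(0,1]$ there is some $y\in K(\varphi)$ with $y_i=-t$ and $y\le t$.*

*Then $K(\varphi)$ is stable.*

**Proof:** Suppose $y,z\in K(\varphi)$ and $y$ dominates $z$ by means of $ij$, where $z_i<0\le z_j$. Then $0<y_j\le-y_i<-z_i$. By (a), $y_j=\varphi_{ij}(-y_i)\le\varphi_{ij}(-z_i)\le z_j$, a contradiction.

Now let $z\in Z\setminus K(\varphi)$. Since $0\in K(\varphi)$, we may assume that $z^-$ is a loss vector. Since $F\ge0$, we cannot have $z^+\ge p(z^-)$. So $z_j^+<\varphi_{ij}(z_i^-)$ for some edge $ij$. By continuity, $z_j^+<\varphi_{ij}(t)$ for some $0<t<z_i^-$. The imputation $y$ given by (b) has $z_j<\varphi_{ij}(t)\le y_j\le t$, so it dominates $z$. ◇

**Example.** In the complete graph on four vertices, a loss vector has at most one loser. Any continuous payment rule with $\sum_j\varphi_{ij}(t)=t$ for all $i$ and $t$ gives a stable set. It consists of four curves that start at $0$, one for each possible loser.

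Thus stable sets contain freely chosen functions. We shall link such functions to one another by means of the condition $F\ge0$.

## 3. When one imputation is prescribed

Let $\mathrm{id}$ be the identity on $[0,1]$. For functions on $[0,1]$ we write $f<g$ if $f(t)<g(t)$ for all $t\in(0,1]$. A *share* is a function $f$ with $f(0)=0$ such that both $f$ and $\bar f:=\mathrm{id}-f$ are non-decreasing. Shares are $1$-Lipschitz. A share is *proper* if $0<f<\mathrm{id}$.

Consider finitely many unknown shares. The unknowns $f$ and their complements $\bar f$ are the *literals*. A *system* is a finite list of inequalities of the forms

$$l_1+\dots+l_r<k\cdot\mathrm{id}\qquad(r,k\ge1\text{ integers}),\tag{3.1}$$

$$l_0+\min(l_1,\dots,l_r)<\mathrm{id}\qquad(r\ge2),\tag{3.2}$$

$$l_0+l_1\circ l_2<\mathrm{id},\tag{3.3}$$

where the literals within one inequality belong to distinct unknowns. A *solution* assigns proper shares to the unknowns so that all the inequalities hold. Our aim is a graph in which the stable sets through a prescribed imputation yield solutions of a given system, and conversely.

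We begin with a market of *agents* and *buyers*. Each agent $a$ *owns* a set $P(a)$ of buyers, and these sets are disjoint. There are three kinds of agents:

- a *variable agent* for each unknown $f$, owning two buyers $[f]$ and $[\bar f]$;
- an *input agent* $\iota_l$ for each literal $l$, owning two buyers $\iota_l^+$ and $\iota_l^-$;
- a *link* for each inequality of the form (3.2) or (3.3), owning one buyer.

Each agent $a$ also has a set $Q(a)$ of *unit buyers*, disjoint from $P(a)$. It contains a new buyer $a^0$, and further unit buyers are assigned below. We call $\iota_l^0,\iota_l^+,\iota_l^-$ the *input buyers*.

Suppose shares are assigned to the unknowns, and a share $h_l$ is chosen for each literal $l$. The intended payments $\psi_{ab}$ from agent $a$ to buyer $b$ are then as follows. A variable agent pays $l$ to its buyer $[l]$. The agent $\iota_l$ pays $h_l$ to $\iota_l^+$ and $\bar h_l$ to $\iota_l^-$. A link pays $\mathrm{id}$ to the buyer it owns. Every agent pays $\mathrm{id}$ to each of its unit buyers. All other $\psi_{ab}$ are zero.

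A *test* is a pair $(S,C)$ of a set of agents and a set of buyers. Its *value* at $u\in[0,1]^S$ is

$$T(u):=\sum_{b\in C}\max_{a\in S}\psi_{ab}(u_a)-\sum_{a\in S}u_a .$$

We use the following tests. In (T4)–(T6), $a_i$ is the variable agent of $l_i$, $u_i$ is its entry in $u$, and $\rho$ is the link of the inequality.

(T1) One test in which $S$ contains all agents and $C$ contains all buyers.

(T2) For each literal $l$, with variable agent $a$, take $S=\{a\}$ and $C=\{a^0,[l]\}$. Then $T=l(u_a)$.

(T3) For each literal $l$, with variable agent $a$ and $\iota=\iota_l$, add $\iota^0$ to $Q(a)$. Take $S=\{a,\iota\}$ and $C=\{\iota^0,\iota^+,[\bar l]\}$. Then
$$T=\max(u_a,u_\iota)-l(u_a)-\bar h_l(u_\iota).$$

(T4) For each inequality (3.1), create $k$ new common unit buyers of $a_1,\dots,a_r$. Take $S=\{a_1,\dots,a_r\}$, and let $C$ consist of these $k$ buyers and $[\bar l_1],\dots,[\bar l_r]$. Then
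$$T=k\max_iu_i-\sum_il_i(u_i).$$

(T5) For each inequality (3.2), create a new common unit buyer $d$ of $a_0,\dots,a_r$, and add $[l_1],\dots,[l_r]$ to $Q(\rho)$. Take $S=\{a_0,\dots,a_r,\rho\}$ and $C=\{d,[\bar l_0]\}\cup P(a_1)\cup\dots\cup P(a_r)$. Then
$$T=\max_{0\le i\le r}u_i-l_0(u_0)+\sum_{i=1}^r\big(u_\rho-l_i(u_i)\big)^+-u_\rho .$$

(T6) For each inequality (3.3), create a new common unit buyer $d$ of $a_0,a_2$ and a new common unit buyer $d'$ of $a_1,\rho$. Add $[l_2]$ to $Q(\rho)$. Take $S=\{a_0,a_1,a_2,\rho\}$ and $C=\{d,d',[\bar l_0],[\bar l_1]\}\cup P(a_2)$. Then
$$T=\max(u_0,u_2)-l_0(u_0)+\big(u_\rho-l_2(u_2)\big)^++(u_1-u_\rho)^+-l_1(u_1).$$

In every test, each variable agent $a\in S$ has a *private buyer*. By this we mean a buyer in $C$ that lies in $P(a)\cup Q(a)$, and in no such set for another agent of $S$. In (T1) we take $a^0$, in (T2) we take $[l]$, in (T3) we take $[\bar l]$, and in (T4)–(T6) we take $[\bar l_i]$ for $a_i$. A private buyer is never an input buyer.

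**Lemma 3.1.** *Assign proper shares to the unknowns. Consider an inequality of the system and its test.*

(i) *If $T(u)>0$ whenever some variable agent has a positive entry in $u$, then the inequality holds.*

(ii) *If the inequality holds, then $T(u)>0$ for all $u\ne0$.*

**Proof:** (i) Let $t\in(0,1]$. In (T4) put all $u_i=t$. In (T5) put all $u_i=t$ and $u_\rho=\min_{i\ge1}l_i(t)$. In (T6) put $u_0=u_2=t$ and $u_1=u_\rho=l_2(t)$. In each case $T(u)$ is the right side of the inequality at $t$ minus its left side.

(ii) Let $t$ be the maximum that appears in the formula for $T$. In (T4) we have $t>0$ and $T\ge kt-\sum_il_i(t)>0$.

In (T5) we have $T\ge t-l_0(t)-\min_{i\ge1}l_i(t)$, which is positive if $t>0$. If $t=0$, then $T=(r-1)u_\rho>0$.

In (T6) the two positive parts add up to at least $(u_1-l_2(u_2))^+$. Since $l_1$ is a share,
$$l_1(u_1)\le l_1(l_2(u_2))+(u_1-l_2(u_2))^+ .$$
Hence $T\ge t-l_0(t)-l_1(l_2(t))$, which is positive if $t>0$. If $t=0$, then $T=\max(u_1,u_\rho)-l_1(u_1)>0$, because $l_1<\mathrm{id}$. ◇

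We now turn the market into a graph. A *context* $X$ consists of a set $S_X$ of agents and, for each buyer $b$ in a set $L_X$, a new vertex $m_{X,b}$ called a *mask* of $b$. Each mask belongs to just one context. The contexts are the following.

- Each test $(S,C)$ gives a *test context*, with $S_X=S$ and with masks for all buyers outside $C$.
- Each variable agent or link $a$ has a *home*, with $S_X=\{a\}$ and $L_X=Q(a)$.
- The input agents have a common home, the *input home*. It contains all of them and has masks for the buyers $\iota_l^0$.

Agents and masks are called *active*. An active vertex is *free* if it does not belong to the input home. For each free vertex created so far we add a *dummy* test context, with no agents and with one mask, of an arbitrary buyer. These masks are free as well.

Let $H$ be the following graph. Two active vertices are adjacent if and only if no context contains both. Each buyer $b$ lies on a $4$-cycle of its own, whose other three vertices are called *spare*. All four vertices of this cycle are joined to all masks of $b$ and to all agents $a$ with $b\in P(a)\cup Q(a)$.

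Every independent set of active vertices lies in a context. Indeed, if it contains a mask, it lies in the context of that mask. Otherwise it lies in the context of (T1), which has no masks.

Next we add the *guards*. A guard is a new vertex $s$ joined to a set $W\subseteq V(H)$. There is one guard with $W=\{j\}$ for each free vertex $j$. There is also one guard for each context $X$. Its set $W_X$ consists of

- all spare vertices,
- all free masks outside $X$, and
- if $X$ is a test context, all buyers that are neither in $L_X$ nor input buyers.

The guards and the members of the input home are the *anchors*. They form an independent set. Finally, we attach a pendant vertex $g'$ to each anchor $g$. This completes $G$.

The graph $G$ has a perfect matching. Match each anchor with its pendant, each $4$-cycle within itself, and each dummy mask with the free vertex for which it was created.

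For a vector $q$ with an entry $q_l\in[0,1]$ for each literal $l$, define $z^q\in Z$ by

$$z^q_i:=\begin{cases}-1&\text{if $i$ is an anchor,}\\ 1&\text{if $i$ is the pendant of a guard or }i=\iota_l^0,\\ q_l&\text{if }i=\iota_l^+,\\ 1-q_l&\text{if }i=\iota_l^-,\\ 0&\text{otherwise.}\end{cases}$$

Note that $z^q$ vanishes on the set $W$ of every guard.

The payment rules that we meet will have the following properties:

$$\begin{array}{ll}\varphi_{g'g}=\mathrm{id}&\text{for every anchor }g,\\ \varphi_{gg'}=0&\text{for every anchor $g$ in }H,\\ \varphi_{ss'}=\mathrm{id},\ \ \varphi_{sj}=0\ \ (j\in W)&\text{for every guard $s$ with set }W.\end{array}\tag{3.4}$$

For such a rule and a loss vector $u$ supported in $H$, put

$$F_H(u):=\sum_{j\in V(H),\ j\text{ not an anchor}}p_j(u)-u(V).$$

We call $u$ *tight* if $F_H(u)=0$. Let $u$ be any loss vector and $u^H$ its restriction to $H$. By (3.4), $p_j(u)=p_j(u^H)$ for every vertex $j$ of $H$ that is not an anchor. Moreover, the loss of a guard cancels against the gain of its pendant. Hence

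$$F(u)=F_H(u^H)+\sum_{g\text{ anchor}}\big(p_g(u)-u_{g'}\big).\tag{3.5}$$

All terms of the last sum are non-negative. They all vanish if $u_{g'}=1$ for every anchor $g$ that is not a loser.

For the next three lemmas, let $K$ be a stable set containing $z^q$, and let $\varphi$ be its payment rule from Lemma 2.1. Since $z^q\in K(\varphi)$, we have

$$\varphi_{gj}(1)\le z^q_j\qquad\text{for every anchor $g$ and every neighbor $j$ of $g$.}\tag{3.6}$$

Together with $F\ge0$ for loss vectors that have a single loser, this gives (3.4). By (3.5), $F_H\ge0$, and the restriction of $y^-$ to $H$ is tight for every $y\in K$.

The first lemma explains the name of the guards.

**Lemma 3.2.** *Let $s$ be a guard with set $W$, and let $u$ be tight with no loser in $W$. Then no $j\in W$ has $0<p_j(u)<1$.*

**Proof:** Suppose $t:=p_j(u)\in(0,1)$ for some $j\in W$. Extend $u$ by giving $s$ the loss $t$, and giving the loss $1$ to the pendant of every other anchor that is not a loser. This is a loss vector, and it has $F=0$ by (3.5). So it defines some $y\in K$ with $y_s=-t$ and $y_j=t$. But then $y$ dominates $z^q$ by means of the edge $sj$, a contradiction. ◇

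**Lemma 3.3.**

(i) *If $j$ is free, then $\varphi_{ij}=0$ for all $i$.*

(ii) *If $u$ is tight, then so is its restriction $u^A$ to the active vertices. Furthermore, $p(u^A)=p(u)$ on every $4$-cycle that is joined to an active loser.*

(iii) *If $i$ is active and $j$ is spare, then $\varphi_{ij}=0$.*

**Proof:** If $\varphi_{ij}\ne0$, then by definition there is some $y\in K$ with $0<y_j\le-y_i<1$. Suppose $j$ lies in $H$ and is not an anchor. Then the restriction $u$ of $y^-$ to $H$ is tight and has $p_j(u)=y_j\in(0,1)$. For free $j$ this contradicts Lemma 3.2 with $W=\{j\}$, which proves (i).

By (i), only vertices of the $4$-cycles contribute gains to $F_H$. A $4$-cycle joined to an active loser contains no loser, so there $p(u)=p(u^A)$ and $p(u-u^A)=0$. On all other $4$-cycles, $p(u)=p(u-u^A)$ and $p(u^A)=0$. Hence
$$F_H(u)=F_H(u^A)+F_H(u-u^A).$$
Both terms are non-negative, and (ii) follows.

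For (iii), suppose $\varphi_{ij}\ne0$ and take $y$ and $u$ as above. By (ii), $u^A$ is tight and $p_j(u^A)=y_j\in(0,1)$. The losers of $u^A$ lie in some context $X$, so none of them is in $W_X$. Since $j\in W_X$, this contradicts Lemma 3.2. ◇

Thus, for loss vectors supported on active vertices, only buyers contribute gains to $F_H$. Applying $F_H\ge0$ to a single mask $m$ of a buyer $b$ gives $\varphi_{mb}=\mathrm{id}$.

For a context $X$ and $u\in[0,1]^{S_X}$, let $\hat u$ be the loss vector that extends $u$ by $1$ on all masks of $X$. Each masked buyer then gains $1$, which cancels against the loss of its mask. So

$$0\le F_H(\hat u)=\sum_{b\notin L_X}\max_{a\in S_X}\varphi_{ab}(u_a)-\sum_{a\in S_X}u_a ,\tag{3.7}$$

where $b$ ranges over buyers.

**Lemma 3.4.** *Let $a$ be the variable agent of an unknown $f$. Then $\varphi_{a,[f]}$ is a proper share, and $\varphi_{a,[\bar f]}$ is its complement.*

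**Proof:** We first show that

$$\varphi_{ab}>0\qquad\text{for }b\in\{a^0,[f],[\bar f]\}.\tag{3.8}$$

Let $X$ be the context of the test (T2) for $l\in\{f,\bar f\}$, and let $u_a=t\in(0,1)$. By (3.7), $\varphi_{a,a^0}(t)+\varphi_{a,[l]}(t)\ge t$. If one term were zero, the other would equal $t$. Then $\hat u$ would be tight, and a buyer in $W_X$ would gain $t$. This contradicts Lemma 3.2. So (3.8) holds on $(0,1)$, and at $t=1$ by monotonicity.

Write $\alpha:=\varphi_{a,[f]}$ and $\beta:=\varphi_{a,[\bar f]}$. Let $y\in K$ have $y_a=-t$ with $t\in(0,1)$. By Lemma 3.3, the restriction $u$ of $y^-$ to the active vertices is tight. Its losers lie in a context $X$ that contains $a$.

If $X$ were a test context, the private buyer $b\in W_X$ of $a$ would have $p_b(u)=\varphi_{ab}(t)$. By (3.8) this lies in $(0,1)$, which contradicts Lemma 3.2. So $X$ is the home of $a$. Hence $y_{[f]}=\alpha(t)$ and $y_{[\bar f]}=\beta(t)$, and

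$$0=F_H(u)=\sum_{b\in Q(a)}\big(p_b(u)-u_{m_{X,b}}\big)+\alpha(t)+\beta(t)-t .$$

The terms of the sum are non-negative, so $\alpha(t)+\beta(t)\le t$. This holds for every $t$ in the set
$$\Theta:=\{-y_a\mid y\in K\}\cap(0,1).$$

Now let $t\in(0,1]$ be arbitrary. By the definition of $\varphi$ and (3.8), $\alpha(t)$ is a supremum of values $\alpha(t')$ with $t'\in\Theta$ and $t'<t$. Likewise $\beta(t)$ is a supremum of values $\beta(t'')$ with $t''\in\Theta$ and $t''<t$. By monotonicity,
$$\alpha(t')+\beta(t'')\le\max(t',t'')<t .$$
Hence $\alpha(t)+\beta(t)\le t$. The reverse inequality is (3.7) for the home of $a$. Thus $\alpha$ is a share with complement $\beta$, and it is proper by (3.8). ◇

We can now compare stable sets with solutions.

**Theorem 3.1.** *For every system, the graph $G$ and the imputations $z^q$ have the following properties.*

(i) *If $z^q$ belongs to a stable set, then the system has a solution with $l(1)\le q_l$ for all literals $l$.*

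(ii) *If the system has a solution with $l(1)<q_l$ for all literals $l$, then $z^q$ belongs to a stable set.*

**Proof:** (i) Assign to the unknowns the proper shares of Lemma 3.4. Consider a test (T4), (T5) or (T6), with context $X$. Its agents satisfy $\varphi_{ab}\le\psi_{ab}$ for all buyers $b$. So $T(u)\ge F_H(\hat u)\ge0$ by (3.7).

Suppose $T(u)=0$ and $u_a>0$ for a variable agent $a$. Then $\hat u$ is tight. The private buyer of $a$ lies in $W_X$, and its gain is the value of a proper share at $u_a$, which lies in $(0,1)$. This contradicts Lemma 3.2. By Lemma 3.1(i), all inequalities of the system hold.

Finally, apply (3.7) to the test (T3) for $l$, with $u_a=u_\iota=1$. Using (3.6), we obtain
$$0\le1+q_l+\bar l(1)-2=q_l-l(1).$$

(ii) Take such a solution. For each literal $l$ put
$$h_l:=l+\frac{q_l-l(1)}{\bar l(1)}\,\bar l .$$
This is a convex combination of $l$ and $\mathrm{id}$, hence a share. It satisfies $l<h_l$ and $h_l(1)=q_l$.

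Every test now has $T(u)>0$ for $u\ne0$. In (T1) the owned buyers contribute at least $\sum_au_a$, and $a^0$ contributes a positive amount for each $a$ with $u_a>0$. For (T2) we use that the shares are proper. In (T3) we have $T\ge h_l(t)-l(t)$ with $t=\max(u_a,u_\iota)$. The remaining tests are covered by Lemma 3.1(ii), and dummy tests have no agents.

Define a continuous payment rule as follows. Let $\varphi_{ab}:=\psi_{ab}$ for agents $a$ and buyers $b$. Let $\varphi_{ij}:=\mathrm{id}$ in each of these cases:

- $i$ is a mask of the buyer $j$;
- $i$ and $j$ are adjacent vertices of a $4$-cycle;
- $i$ is a guard and $j$ is its pendant;
- $j$ is an anchor and $i$ is any neighbor of $j$.

Let all other $\varphi_{ij}$ be zero. Then (3.4) holds, and hence so does (3.5). We verify the assumptions of Lemma 2.2.

*The inequality $F\ge0$.* Let $u$ be a loss vector supported in $H$, with its active losers in the context $X$. A $4$-cycle that contains a loser is not joined to any active loser. Hence $F_H(u)$ is the sum of the following terms:

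- $|u_i-u_j|$ for each pair $i,j$ of opposite vertices of a $4$-cycle;
- $p_b(u^A)-u_{m_{X,b}}$ for each $b\in L_X$;
- the value $T$ at the agents' losses, if $X$ is a test context.

(In a home, the gains of the owned buyers cancel the losses of the agents.) All these terms are non-negative, so $F\ge0$ by (3.5).

This also describes the tight vectors. Opposite vertices of a $4$-cycle lose equally. If an agent $a$ loses, then $X$ is its home, and the mask in $X$ of each buyer in $Q(a)$ loses at least $u_a$. In particular, if any active vertex loses, then some mask of $X$ loses.

*Condition (a).* Let $z\in K(\varphi)$, and let $j$ be a gainer adjacent to a loser $i$. If $\varphi_{ij}=\mathrm{id}$, then $z_j\ge-z_i$, and (a) holds. This covers the cases where $j$ is an anchor or the pendant of a guard. The other pendants and the free vertices never gain. So we may assume that $j$ lies on a $4$-cycle.

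*case 1.* The cycle contains a loser.
Then two opposite vertices lose, and at least one of them is spare. So no guard of a context loses, and no active vertex joined to the cycle loses. Hence $i$ lies on the cycle and $\varphi_{ij}=\mathrm{id}$.

*case 2.* The cycle contains no loser.
Then $j$ is a buyer whose gain is caused by active losers. They lie in a context $X$, and some mask of $X$ loses.

Suppose $i$ is the guard of a context $Y$. Since $j\in W_Y$, the context $Y$ is a test context, $j\notin L_Y$, and $j$ is not an input buyer. The input home pays no buyers other than input buyers, so $X$ is not the input home. Thus the losing mask of $X$ is free. It is not adjacent to the loser $i$, so $X=Y$. But in a test context only masks lose, and they pay only buyers in $L_X$. This is a contradiction.

So $i$ is active. Then either $\varphi_{ij}=\mathrm{id}$, or $i$ is the agent that owns $j$. In the latter case $X$ is the home of $i$, and $i$ is the only neighbor of $j$ in $X$. Hence $z_j=\varphi_{ij}(-z_i)$.

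*Condition (b).* If $i$ lies on a $4$-cycle, let $J$ consist of $i$ and the opposite vertex. If $i$ is an agent, let $J$ consist of $i$ and the masks of $Q(i)$ in its home. Otherwise let $J=\{i\}$. Give the loss $t$ to all vertices of $J$ and to the pendants of all anchors adjacent to $J$. This is a loss vector with $F=0$, and all its gains are at most $t$.

By Lemma 2.2, $K(\varphi)$ is stable. Finally, let $u$ be $1$ on the anchors and $0$ elsewhere. Then $p(u)-u=z^q$, so $z^q\in K(\varphi)$. ◇

## 4. The membership problem

It remains to find one system whose solvability, under bounds on the values at $t=1$, is $\Sigma^1_1$-hard. We start from counter machines.

A *machine* has finitely many states, counters and transitions. A transition leads from a state $\pi$ to a state $\pi'$. For each counter $i$ it requires either that the counter is zero or that it is positive, and it adds some $\Delta_i\in\{-1,0,1\}$ to the counter. The value $-1$ is allowed only for a counter that is required to be positive. Several transitions may be applicable at the same time. Some states, including the initial state $\pi_0$, are *accepting*. The machine *accepts* $n\in\mathbb N$ if it has an infinite run that starts in $\pi_0$ with counters $(n,0,\dots,0)$ and visits accepting states infinitely often.

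We fix a machine whose set of accepted numbers is $\Sigma^1_1$-complete. Such machines are well known (*cf.* Harel [1986]). Indeed, by Kleene's normal form (*cf.* Rogers [1967]) there is a $\Sigma^1_1$-complete set of the form

$$\{n\mid\exists\,\omega\in\mathbb N^{\mathbb N}\ \forall k:\ R(n,\omega_0,\dots,\omega_{k-1})\}$$

with $R$ decidable. Counter machines compute all recursive functions (Minsky [1967]). So a machine can generate $\omega$ one entry at a time, each by a loop that may be left at any moment. After each entry it checks $R$. It stops if the check fails, and otherwise passes through an accepting state.

Simulating machines by piecewise linear dynamics is also a standard idea (*cf.* Koiran, Cosnard and Garzon [1994]). We need a version that uses only strict inequalities. Consider vectors $y$ with a coordinate $y_\pi$ for each state, a coordinate $r_i$ for each counter, and three more coordinates $e,\delta,\eta$. Here $e$ is the unit in which counters are measured, $\delta$ is a tolerance, and $\eta$ is a timer.

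Let $\Omega$ be the set of pairs $(y,y')$ such that, for some transition from $\pi$ to $\pi'$, all of the following hold:

- $y_\pi>0$ and $y'_{\pi'}>0$, and all other state coordinates of $y$ and $y'$ are negative;
- $|e'-e|<\delta$, $\ 2\delta'<\delta$, and $|r_i'-r_i-\Delta_ie|<\delta$ for all $i$;
- $2r_i<e$ if counter $i$ is required to be zero, and $2r_i>e$ if it is required to be positive;
- $0<\eta<2e$, and $\eta'>2\eta$ if $\pi$ is not accepting.

The set $\Omega$ is invariant under positive scaling. An *orbit* is an infinite sequence $y^0,y^1,\dots$ with $(y^k,y^{k+1})\in\Omega$ for all $k$.

For $n\in\mathbb N$ let $\gamma:=1/(100(n+1))$. Let $\xi^n$ be the vector with coordinate $1$ at $\pi_0$ and $-1$ at the other states, and with
$$r=(n,0,\dots,0),\qquad e=\eta=1,\qquad\delta=\gamma .$$
All norms below are maximum norms.

**Lemma 4.1.**

(i) *If there is an orbit with $\|y^0-\xi^n\|\le\gamma$, then $n$ is accepted.*

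(ii) *If $n$ is accepted, there is an orbit with $y^0=\xi^n$ and $\|y^k\|\le(n+1)2^k$ for all $k$.*

**Proof:** (i) Choose a transition for each pair $(y^k,y^{k+1})$. By the signs of the state coordinates, these transitions fit together and start in $\pi_0$. Let $c^k$ be the integer vector obtained from $(n,0,\dots,0)$ by adding the increments of the first $k$ transitions. Then $\|c^k\|\le n+k$.

We have $0<\delta^k\le2\gamma\,2^{-k}$, and therefore $|e^k-1|\le5\gamma$. Fix a counter $i$ and put $d_k:=|r_i^k-c_i^ke^k|$. Then $d_0\le(n+1)\gamma$ and
$$d_{k+1}\le d_k+(1+|c_i^{k+1}|)\,\delta^k\le d_k+(n+k+2)\,\delta^k .$$
Summing gives $d_k\le(5n+13)\gamma<e^k/2$.

So $2r_i^k<e^k$ implies $c_i^k\le0$, and $2r_i^k>e^k$ implies $c_i^k\ge1$. By induction the $c^k$ are non-negative and the transitions form a run. The timer is positive and bounded, so it cannot double at every step from some point on. Hence accepting states occur infinitely often.

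(ii) Take an accepting run. At step $k$, let the state coordinates be $\pm1$ according to the current state, and let $r$ be the vector of counters. Put $e=1$ and $\delta=\gamma3^{-k}$. Put $\eta=3^{-m}$, where $m\ge0$ is the number of steps until the run is next in an accepting state. This is an orbit with the required properties. ◇

We now express orbits by shares. Take an unknown $f_j$ for each coordinate $j$ of $y$, and two further unknowns $f_*$ and $\sigma$. Put $y_j:=2f_j-\mathrm{id}$ and $y_*:=2f_*-\mathrm{id}$. Let $y(t)$ be the vector of the $y_j(t)$, not including $y_*(t)$. The condition we want is that for all $t\in(0,1]$,

$$y_*(t)<0\qquad\text{or}\qquad\Big[\,y_*(\sigma(t))>0\ \text{ and }\ \big(y(t),4y(\sigma(t))\big)\in\Omega\,\Big].\tag{4.1}$$

Thus $y_*$ marks the times at which the machine is running, and $\sigma$ leads from one step to the next.

**Lemma 4.2.** *There are a system, whose unknowns include the above, and a rational $\epsilon\in(0,\frac12]$ with the following properties.*

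(i) *Every solution satisfies (4.1).*

(ii) *Suppose that $y_*$ and the $y_j$ are $12\epsilon$-Lipschitz, vanish at $0$, and satisfy (4.1) with $\sigma=\mathrm{id}/2$. Then the corresponding $f_*$, $f_j$ and $\sigma$ extend to a solution.*

**Proof:** Condition (4.1) is built from strict homogeneous linear inequalities by "and" and "or". In conjunctive normal form it becomes a finite list of clauses

$$\min(\Lambda_1,\dots,\Lambda_r)<0 .$$

Each $\Lambda_i$ is a non-trivial integer combination of the functions $y_j$ and $y_j\circ\sigma$, where we now allow $j=*$. By repeating a term we may assume $r\ge2$. With $l=f_j$ for the plus sign and $l=\bar f_j$ for the minus sign, we have

$$\pm y_j=2l-\mathrm{id},\qquad\pm y_j\circ\sigma=2\,l\circ\sigma+\bar\sigma-\mathrm{id}.$$

So we can write
$$\Lambda_i=\tau_{i1}+\dots+\tau_{im_i}-k_i\cdot\mathrm{id}$$
with an integer $k_i\ge1$. Each $\tau_{ih}$ is a literal or has the form $l\circ\sigma$ with $l\in\{f_j,\bar f_j\}$.

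For each clause we introduce new unknowns $\alpha_{ih}$ and $w_0,\dots,w_r$, together with the inequalities

$$\bar\alpha_{ih}+\tau_{ih}<\mathrm{id},\qquad\sum_h\alpha_{ih}+\bar w_i+w_0<(k_i+1)\,\mathrm{id},\qquad\bar w_0+\min(w_1,\dots,w_r)<\mathrm{id}$$

for $1\le i\le r$ and $1\le h\le m_i$. These have the forms (3.1)–(3.3). They say that

$$\tau_{ih}<\alpha_{ih},\qquad\sum_h\alpha_{ih}-k_i\cdot\mathrm{id}<w_i-w_0,\qquad\min_{i\ge1}\,(w_i-w_0)<0 .$$

Together they imply the clause, which proves (i).

For (ii), consider a clause and put $\mu:=-\min_i\Lambda_i$. Then $\mu(0)=0$ and $\mu>0$. With $m:=\max_im_i$, define

$$\alpha_{ih}:=\tau_{ih}+\frac{\mu}{4m},\qquad w_0:=\frac{\mathrm{id}}2,\qquad w_i:=\frac{\mathrm{id}}2+\Lambda_i+\frac\mu2 .$$

The three families of inequalities hold. The functions $\Lambda_i$ and $\mu$ are $O(\epsilon)$-Lipschitz, with a constant that depends only on the clauses. So every unknown equals $\mathrm{id}/2$ or $\mathrm{id}/4$ plus an $O(\epsilon)$-Lipschitz function that vanishes at $0$. For sufficiently small $\epsilon$, all unknowns are therefore proper shares. ◇

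**Theorem 4.1.** *There is a graph $G$ with a perfect matching such that the set of rational imputations of its cardinality matching game that belong to some stable set is $\Sigma^1_1$-complete under many-one reductions. In particular, the membership problem for this one game is undecidable.*

**Proof:** Let $G$ be the graph of Theorem 3.1 for the system of Lemma 4.2. By Theorem 1.1 we only need to prove hardness. Given $n$, put $\kappa:=\epsilon/(n+1)$ and define $q=q(n)$ by

$$q_{f_j}:=\frac{1+\kappa(\xi^n_j+\gamma)}2,\qquad q_{\bar f_j}:=\frac{1-\kappa(\xi^n_j-\gamma)}2\qquad(j\ne*),\qquad q_{\bar f_*}:=\frac12,$$

and $q_l:=1$ for all other literals. These numbers are rational and lie in $[0,1]$. For proper shares, the bounds $l(1)\le q_l$ say exactly that

$$\|y(1)-\kappa\xi^n\|\le\kappa\gamma\qquad\text{and}\qquad y_*(1)\ge0 .\tag{4.2}$$

The strict bounds $l(1)<q_l$ correspond to strict inequalities in (4.2). We show that $z^{q(n)}$ belongs to a stable set if and only if $n$ is accepted.

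"$\Rightarrow$": By Theorem 3.1(i) and Lemma 4.2(i), there are proper shares satisfying (4.1) and (4.2). Put $t_0:=1$ and $t_{k+1}:=\sigma(t_k)>0$. By induction, $y_*(t_k)\ge0$ and
$$\big(y(t_k),4y(t_{k+1})\big)\in\Omega$$
for all $k$. So $y^k:=\kappa^{-1}4^ky(t_k)$ is an orbit with $\|y^0-\xi^n\|\le\gamma$. By Lemma 4.1(i), $n$ is accepted.

"$\Leftarrow$": Take the orbit of Lemma 4.1(ii). Define $y(t):=\kappa4^{-k}y^k$ on the interval

$$I_k:=\big[\tfrac34\,2^{-k},\ \tfrac54\,2^{-k}\big]\cap[0,1].$$

Interpolate linearly between these intervals, and put $y(0):=0$. On $I_k$ we have $\|y\|\le\epsilon2^{-k}$, and the gap between $I_{k+1}$ and $I_k$ has length $2^{-k}/8$. Hence $y$ is $12\epsilon$-Lipschitz.

Choose numbers $0<\beta_0<\beta_1<\dots<\frac14$ and put

$$y_*(t):=\epsilon\sup_{k\ge0}\big(\beta_k2^{-k}-|t-2^{-k}|\big).$$

This function is $\epsilon$-Lipschitz, with $y_*(0)=0$ and $y_*(1)>0$.

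Let $t>0$ with $y_*(t)\ge0$. The terms of the supremum tend to $-t$, so it is attained, and $|t-2^{-k}|\le\beta_k2^{-k}$ for some $k$. Then
$$\big|\tfrac t2-2^{-k-1}\big|<\beta_{k+1}2^{-k-1}.$$
It follows that $y_*(t/2)>0$, $t\in I_k$ and $t/2\in I_{k+1}$. Hence
$$\big(y(t),4y(t/2)\big)=\kappa4^{-k}(y^k,y^{k+1})\in\Omega .$$

So (4.1) holds with $\sigma=\mathrm{id}/2$, and (4.2) holds strictly. By Lemma 4.2(ii) and Theorem 3.1(ii), $z^{q(n)}$ belongs to a stable set. ◇

Recall that a set is *semialgebraic* if it is a finite Boolean combination of sets given by real polynomial inequalities. Finite unions of polytopes are examples.

**Corollary 4.1.** *In the game of Theorem 4.1, the union of all stable sets is not semialgebraic. Moreover, there is a rational imputation that belongs to a stable set, but to no semialgebraic stable set.*

**Proof:** The coordinates of $z^{q(n)}$ are rational functions of $n$. If the union were semialgebraic, the set of accepted numbers would therefore be finite or cofinite, which it is not.

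Fix a rational imputation, and fix a bound on the number and the degrees of the polynomials. The existence of a semialgebraic stable set of this format that contains the imputation is a first-order statement about the reals, so it is decidable (Tarski [1951]). Hence the rational imputations that lie in a semialgebraic stable set are recursively enumerable. By Theorem 4.1, those that lie in some stable set are not. ◇
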